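# A Spectral Iteration Bound for Interior-Point Decomposition of Stochastic Linear Programs in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Logarithmic-barrier decomposition solves a two-stage stochastic linear program in a Hilbert space in about $\sqrt{m_1+Km_2}$ iterations, where $m_1$ and $m_2$ count the constraints of the two stages and $K$ counts the scenarios. We give a deterministic infeasible interior-point decomposition algorithm that needs, up to logarithmic factors, $\sqrt{m_1+r}+\sigma_{r+1}R\Lambda/\epsilon$ iterations, for any chosen $r\ge0$. Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the technology operator, and $R$ and $\Lambda$ are known norm bounds for an optimal first-stage decision and its second-stage multipliers. Bounds on the rest of the solution are also required, but enter only logarithmically. Each iteration solves one smooth convex subproblem per scenario exactly. The output is $\epsilon$-optimal and violates the constraints by $O(\epsilon)$ in a weighted mean-square sense. With the best $r$, the bound never exceeds the earlier one by more than logarithmic factors. For fixed $m_1$ and fixed norm bounds, it is $\tilde O(\epsilon^{-1/2})$ when the technology rows have bounded total second moment, and $\tilde O(\epsilon^{-1/(2\nu+1)})$ when $\sigma_i=O(i^{-\nu})$, whatever $K$, $m_2$ and the space may be.

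**Keywords** Stochastic programming · Linear programming · Hilbert space · Interior-point methods · Decomposition

**Mathematics Subject Classification** 90C05 · 90C15 · 90C48 · 90C51

## 1 Introduction

Control and inverse problems have decision variables that are functions, and they call for iteration bounds that do not deteriorate as a discretization is refined. Renegar [2] and Faybusovich and Moore [3] obtained such bounds for interior-point methods (IPMs) in Hilbert spaces. Azmi and De Marchi [4] recently bounded the number of barrier updates for nonsmooth problems in that setting.

Uncertain data introduce a second discretization, into $K$ scenarios. Zhao [5] analyzed logarithmic-barrier decomposition for two-stage linear programs, and Mehrotra and Özevin [6] treated semidefinite programs. Alzalg [1, Theorems 6.1 and 6.2] carried the linear case to a Hilbert space. From a centered starting point with barrier parameter $\mu^0$, his short-step algorithm takes

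$$O\big(\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon)\big)\tag{1}$$

iterations, and his long-step bound has no square root. The dimension of the space is absent from (1), but $K$ is not.

Several other approaches bear on this dependence. Mehrotra and Özevin [7] removed $K$ under a probabilistic self-concordance assumption. Lee and Sidford [8] replaced the number of constraints by the rank of the constraint matrix, and Song and Zhang [9] extended their barrier to semidefinite programs. The rank of the extensive form still grows with $K$. Jiang, Kyng and Zöcklein [10] need only logarithmically many long steps, but each step solves a nonlinear equation that couples all the variables. First-order methods need $O(1/\epsilon)$ iterations, with little or no dependence on $K$ [11, 12]. For certain smoothed piecewise linear objectives, the method of Carmon et al. [13] needs $\tilde O(\epsilon^{-2/3})$ linear systems. Connections between first-order methods and IPMs are explored in [14, 15].

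In this paper, we prove that for every integer $r\ge0$,

$$O\Big(\Big(\sqrt{m_1+r}+\frac{\sigma_{r+1}R\Lambda}{\epsilon}\Big)L^{11}\Big)\tag{2}$$

decomposition iterations suffice (Theorem 6.1). The quantity $L$ is a logarithm of $m_1+r$ and of the size of the data divided by $\epsilon$. We assume known norm bounds on a primal-dual solution and, as in [1], exact solution of the scenario subproblems. We allow a mean-square constraint violation of order $\epsilon$. No starting point, strict feasibility or linear independence is needed. Corollary 6.2 gives conditions under which the violation can be removed.

The choice $r=Km_2$ gives (1) up to logarithms, and $r=0$ gives the first-order rate. The gain comes from intermediate values of $r$, because the two terms in (2) are added. Suppose that $\sigma_i\asymp i^{-\nu}$. Discarding the small singular values and applying a method with square-root dependence on the remaining dimension would cost $\epsilon^{-1/(2\nu)}$ iterations, whereas (2) gives $\epsilon^{-1/(2\nu+1)}$. At $\nu=1/2$, that approach and the first-order methods both give $\epsilon^{-1}$, while (2) gives $\epsilon^{-1/2}$. We know of no earlier bound of the form (2).

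The method borrows several ideas. Adaptive weights whose total is a dimension come from [8]. Our barrier is a Gaussian variational objective. Its stationarity condition appears in Opper and Archambeau [16], and its convexity in a Cholesky factor in Challis and Barber [17]. We combine it with smoothing of the plus function [18] and affine decision rules [19]. The outer recursion draws on dual averaging [20], regularized IPMs [21], Hessian-driven damping [22], and the proximal interpretation [23] of the method in [11]. The new step is to show that the energy dissipated by this recursion pays for all the recentering work (Theorem 5.2 and Lemma 6.2).

Section 2 studies the smoothing function, and Section 3 formulates the problem. Sections 4 and 5 treat the derivatives and the properties of the recourse function. Section 6 contains the algorithm and the complexity results, and Section 7 concludes.

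## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ denotes the operator norm. We write $t_\pm=\max(\pm t,0)$. Let $\zeta$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$.

Fix an integer $m\ge1$. For $u\in\mathbb R$ and $v\in\mathbb R^n$, put $\omega=(1/m+\|v\|^2)^{1/2}$, $\theta=u/\omega$, $D=\Phi(\theta)$ and

$$\psi(u,v)=\tfrac12\mathbb E(u+\omega\zeta)_+^2=\tfrac12\omega^2\big[(1+\theta^2)D+\theta\varphi(\theta)\big],\qquad z=\mathbb E(u+\omega\zeta)_+,\qquad s=z-u.\tag{3}$$

The function $\psi$ is smooth, with $\partial_u\psi=z$ and $\nabla_v\psi=Dv$. From now on, $\varphi$ stands for $\varphi(\theta)$. Conditionally on $\zeta>-\theta$, the mean and variance of $\zeta$ are $\lambda=\varphi/D$ and $\chi=1-\theta\lambda-\lambda^2\in(0,1]$.

Let a dot denote differentiation in a direction $(\dot u,\dot v)$. Direct calculation gives

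$$\dot z=D(\dot u+\lambda\dot\omega),\qquad \omega\dot D=\varphi(\dot u-\theta\dot\omega),\qquad|\dot\omega|\le\|\dot v\|.\tag{4}$$

The second derivative in that direction is therefore

$$\psi''=\dot u\dot z+\langle\dot v,\dot Dv+D\dot v\rangle=D\big[(\dot u+\lambda\dot\omega)^2+\|\dot v\|^2-(1-\chi)\dot\omega^2\big].\tag{5}$$

A number $\Gamma\ge800$ will be fixed in Section 3.3. Put

$$\kappa=10\sqrt{\ln\Gamma},\qquad P=36\kappa^4\le\Gamma^3,\qquad\iota=\Gamma^{-20}.$$

**Lemma 2.1** *Let $\varpi=\dot u^2+\|\dot v\|^2$ and $e=\psi''-\dot z^2$. Then:*

- *(a) $s,z>0$ and $sz\le D\omega^2$;*
- *(b) $0\le\psi''\le\varpi$ and $P^{-1}(D-\iota)\varpi\le\psi''\le(3\kappa^2D+\iota)\varpi$;*
- *(c) $e\ge0$, $\;D\|\dot v\|^2\le12\kappa^2e+\iota\|\dot v\|^2$, and $D\lambda^2\le\kappa^2D+\iota$;*
- *(d) $(1+|\theta|)\varphi\,\varpi\le2\kappa^2Pe+\iota\varpi$.*

*Proof* We have $s=\mathbb E(u+\omega\zeta)_->0$. Jensen's inequality gives $z^2\le2\psi=uz+D\omega^2$, which proves (a). We can also write $\psi=\frac12\mathbb E(u+\langle v,\zeta'\rangle+m^{-1/2}\zeta)_+^2$ with an independent standard normal vector $\zeta'$. Hence $0\le\psi''\le\varpi$.

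Since $\lambda(\lambda+\theta)<1$, we have $\lambda\le1+\theta_-$. The conditional density of $\zeta$ is at most $\max(\lambda,1)\le1+\theta_-$. A density bounded by $c$ has variance at least $1/(12c^2)$, so $\chi\ge1/(12(1+\theta_-)^2)$. Put $\varpi_0=(\dot u+\lambda\dot\omega)^2+\chi\|\dot v\|^2$. By (4) and (5),

$$D\varpi_0\le\psi''\le3(1+\theta_-)^2D\varpi,\qquad e\ge D(1-D)(\dot u+\lambda\dot\omega)^2+D\chi\|\dot v\|^2\ge D(1-D)\varpi_0 .$$

If $\theta\ge1-\kappa$, then $\lambda\le\kappa$ and $\chi\ge1/(12\kappa^2)$. Thus $\varpi\le2(\dot u+\lambda\dot\omega)^2+3\kappa^2\|\dot v\|^2\le P\varpi_0$, and (b) and (c) follow in this case.

If $|\theta|>\kappa-1\ge9\sqrt{\ln\Gamma}$, then $3(1+|\theta|)^2\varphi\le\exp(-\theta^2/4)\le\iota$. This proves (d) for such $\theta$. It also proves (b) and (c) for $\theta<1-\kappa$, where $D\le\varphi$.

Finally, let $|\theta|\le\kappa-1$. The bound on $\lambda$, applied at $\theta$ and $-\theta$, gives $\varphi\le\kappa\min(D,1-D)\le2\kappa D(1-D)$. Together with $\varpi\le P\varpi_0$, this proves (d). □

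## 3 Problem Formulation and Assumptions

### 3.1 Problem Formulation

Let $\mathcal G,\mathcal G^{(1)},\dots,\mathcal G^{(K)}$ be closed subspaces of a real Hilbert space $\mathcal H$, and let $p_1,\dots,p_K>0$ be probabilities with sum one. The problem of [1] is

$$\begin{aligned}\min\ \ &\operatorname{obj}(x,y):=\langle c,x\rangle+\sum_kp_k\langle d^{(k)},y^{(k)}\rangle\\ \text{s.t.}\ \ &\mathcal Ax\le h^{(0)},\qquad\mathcal T^{(k)}x+\mathcal W^{(k)}y^{(k)}\le h^{(k)},\qquad x\in\mathcal G,\quad y^{(k)}\in\mathcal G^{(k)},\quad k=1,\dots,K.\end{aligned}\tag{6}$$

The operator $\mathcal A$ is bounded and has $m_1\ge1$ rows. The operators $\mathcal T^{(k)}$ and $\mathcal W^{(k)}$ are bounded and have $m_2$ rows. After projecting the data, we may assume that $c\in\mathcal G$ and $d^{(k)}\in\mathcal G^{(k)}$. Adjoints, marked by $\dagger$, are taken on these subspaces. We write $\eta(x)$ for the infimum of $\operatorname{obj}(x,y)$ over all $y$ satisfying the second-stage constraints.

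For a family $z=(z^{(k)})_{k\ge1}$, put $\|z\|_{L^2}^2=\sum_kp_k\|z^{(k)}\|^2$. The *technology operator* is $\mathcal Tx=(\mathcal T^{(k)}x)_k$, with this norm on its range. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ vanish beyond its rank, which is at most $Km_2$. If $t_j^{(k)}\in\mathcal G$ are the rows of $\mathcal T^{(k)}$, then

$$\bar\sigma^2:=\sum_i\sigma_i^2=\sum_kp_k\sum_j\|t_j^{(k)}\|^2 .$$

Fix $\epsilon>0$.

**Assumption 3.1** *Positive numbers $R,R',\Lambda,\Lambda'$ are known with the following property. There are a feasible point $(x_*,y_*)$ and nonnegative multipliers $z_*^{(0)}$ and $z_*=(z_*^{(k)})_{k\ge1}$, complementary to its slacks, such that*

$$d^{(k)}+\mathcal W^{(k)\dagger}z_*^{(k)}=0,\qquad\Big\|c+\mathcal A^\dagger z_*^{(0)}+\sum_kp_k\mathcal T^{(k)\dagger}z_*^{(k)}\Big\|\le\frac{\epsilon}{20R},\tag{7}$$

*and $\|x_*\|\le R$, $\|y_*\|_{L^2}\le R'$, $\|z_*\|_{L^2}\le\Lambda$, $\|z_*^{(0)}\|\le\Lambda'$.*

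Put $\eta_*=\operatorname{obj}(x_*,y_*)$. If (6) has an optimal solution, then (7) holds there with zero residual, by linear programming duality, and $\eta_*$ is the optimal value. The tolerance in (7) is used only for the sampling result, Corollary 6.3.

We measure infeasibility by

$$\operatorname{viol}(x,y)=\Lambda'\|(\mathcal Ax-h^{(0)})_+\|+\Lambda\big\|\big((\mathcal T^{(k)}x+\mathcal W^{(k)}y^{(k)}-h^{(k)})_+\big)_k\big\|_{L^2}.$$

A point is an *$\epsilon$-solution* if $\operatorname{obj}+2\operatorname{viol}\le\eta_*+\epsilon$ and $\operatorname{viol}\le2\epsilon$. The role of $\mu^0$ in (1) is played here by

$$\mu^0:=R\|c\|+R'\|d\|_{L^2}+\Lambda'\big(\|h^{(0)}\|+R\|\mathcal A\|_{\rm op}\big)+\Lambda\big(\|h\|_{L^2}+R\sigma_1+R'\max_k\|\mathcal W^{(k)}\|_{\rm op}\big).$$

### 3.2 An Example Model

In the control model of [1, Section 3.2], the rows $t_j^{(k)}$ are functions of time. Take $\mathcal G=L_2[0,1]$. Suppose that the rows are absolutely continuous and that their derivatives satisfy $\sum_kp_k\sum_j\|(t_j^{(k)})'\|^2\le C^2$.

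Approximate each row by its averages on $r$ equal intervals. Poincaré's inequality gives $r\sigma_{2r}^2\le\sum_{i>r}\sigma_i^2\le C^2/(\pi r)^2$. Hence $\sigma_i=O((C+\sigma_1)i^{-3/2})$, uniformly in $K$. For fixed $m_1$ and fixed norm bounds, Corollary 6.1 below gives $\tilde O(\epsilon^{-1/4})$ iterations for this model.

### 3.3 The Barrier Problem

Fix $r\ge0$. Let $\mathcal G_0$ be spanned by the range of $\mathcal A^\dagger$ and the first $r$ right singular vectors of $\mathcal T$ (all of them if there are fewer). Its dimension is $n\le m_1+r$; for $n=0$ the matrices of order $n$ below are empty. On its orthogonal complement $\mathcal G_1$ in $\mathcal G$, the operator $\mathcal A$ vanishes and $\mathcal T$ has norm at most $\sigma_{r+1}$. By (7), we may restrict $y^{(k)}$ to the range of $\mathcal W^{(k)\dagger}$, which has dimension at most $m_2$. We use orthonormal coordinates on these ranges and on $\mathcal G_0$. Set

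$$N=\sqrt{n+1}+\frac{40\sigma_{r+1}R\Lambda}{\epsilon}+800,\qquad\Gamma=N+\frac{\mu^0}{\epsilon},\qquad\rho=\frac{\epsilon N}{20}.\tag{8}$$

We now rescale (6). Write the first-stage decision as $R(x+\xi)$ with $x\in\mathcal G_0$ and $\xi\in\mathcal G_1$, and write $y^{(k)}=R'y_k/\sqrt{p_k}$. Divide the objective by $\rho$. Multiply the first-stage constraints by $\Lambda'/\rho$ and those of scenario $k$ by $\Lambda\sqrt{p_k}/\rho$. With $V=(x,y)$, the problem becomes

$$\min\ \langle g',\xi\rangle+\langle g,V\rangle\qquad\text{s.t.}\qquad B\xi+AV\le h,\qquad A=[\,T\ \ W\,].\tag{9}$$

It has $m=m_1+Km_2$ rows. The matrix $W$ is block diagonal, with zero rows for the first-stage constraints.

For $U=(\xi,V,z)$, define

$$\mathcal CU=(B^\top z,\ A^\top z,\ -B\xi-AV),\qquad\mathbf g=(g',g,h).$$

The operator $\mathcal C$ is skew-adjoint. The multipliers scale to $z_*^{(0)}/\Lambda'$ and $\sqrt{p_k}z_*^{(k)}/\Lambda$. So Assumption 3.1 provides a point $U_*=(\xi_*,V_*,z_*)$ and a slack $s_*\ge0$, with $z_*\ge0$ and $\langle s_*,z_*\rangle=0$, such that

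$$\begin{gathered}\mathcal CU_*+\mathbf g=(0,0,s_*)+\mathbf r_*,\qquad\|\mathbf r_*\|\le1/N,\qquad\|U_*\|\le2,\\ \|B\|_{\rm op}\le\tfrac12,\qquad1+\|A\|_{\rm op}\le1+\|\mathcal C\|_{\rm op}\le\Gamma,\qquad\|\mathbf g\|\le\Gamma.\end{gathered}\tag{10}$$

The variable $\xi$ will be updated by an explicit formula. The barrier problem involves $V$ and an auxiliary matrix $F=\binom EY$ with $n$ columns, whose rows are partitioned like those of $V$. For data $q=(a,b)$, put $u=AV+b$, let $v_i^\top$ be the $i$th row of $AF$, and define

$$f(V,F)=\tfrac12\|V-a\|^2+\tfrac12\|F\|^2+\sum_{i=1}^m\psi(u_i,v_i).\tag{11}$$

Write $X=(x\mid E)$, an $n\times(1+n)$ matrix. Let $\mathbb T$ be the space of such matrices with $E$ lower triangular, and let $\mathbb T_+$ be the subset where $E$ has positive diagonal. Define

$$\hat f(X)=\min_{y,Y}f(V,F)\quad\text{for all }X,\qquad\qquad\eta_q(X)=\hat f(X)-\ln\det E\quad\text{for }X\in\mathbb T_+ .$$

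We call $\eta_q$ the *recourse function*.

The minimization over $(y,Y)$ splits into $K$ smooth, strongly convex, unconstrained subproblems. Let $T_k$ and $W_k$ be the blocks of scenario $k$. The rows of $Y_k$ may be taken in the row space of $T_kE$, since projecting onto it increases neither $\|Y_k\|$ nor any $\|v_i\|$. Each subproblem therefore has at most $m_2(m_2+1)$ unknowns.

An *iteration* consists of solving these $K$ subproblems once and forming a bounded number of products with the data operators and with matrices having $n$ columns. The basis of $\mathcal G_0$ is computed once in advance.

## 4 Computation of the Derivatives of the Recourse Function

Given $q$ and $X$, evaluate everything at the optimal $(y,Y)$. Let $z,s\in\mathbb R^m$ and the diagonal matrix $D$ collect the quantities (3) for the $m$ rows. Put

$$Z=DAF,\qquad G=I+A^\top DA,\qquad H=I+T^\top(D^{-1}+WW^\top)^{-1}T .$$

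The matrix $H$ is the Schur complement of the second-stage block of $G$, so $I\preceq H\preceq\Gamma^2I$.

The gradient of $f$ is $(V-a+A^\top z\mid GF)$, and its second-stage rows vanish. Eliminating $Y$ gives

$$GF=F+A^\top Z=\binom{HE}{0},\qquad\nabla\hat f(X)=\big(x-a_x+T^\top z\mid HE\big),\tag{12}$$

where $a_x$ is the first-stage part of $a$.

**Lemma 4.1** *The function $\hat f$ is smooth and $1$-strongly convex. For every direction $\Delta$,*

$$P^{-1}\langle H\Delta,\Delta\rangle\le\hat f''[\Delta]\le P\langle H\Delta,\Delta\rangle .$$

*For fixed $q$, the map $X\mapsto(V,F,z,Z)$ is $\Gamma^2$-Lipschitz.*

*Proof* For $\Delta'=(\dot V\mid\dot F)$, the rows of $A\Delta'$ are $(\dot u_i,\dot v_i^\top)$, and $f''[\Delta']=\|\Delta'\|^2+\sum_i\psi_i''$. Since $\iota\|A\|_{\rm op}^2\le\frac12$, Lemma 2.1(b) gives

$$P^{-1}\langle G\Delta',\Delta'\rangle\le f''[\Delta']\le P\langle G\Delta',\Delta'\rangle,\qquad\|\Delta'\|^2\le f''[\Delta']\le(1+\|A\|_{\rm op}^2)\|\Delta'\|^2 .$$

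By the implicit function theorem, $\hat f$ is smooth and $\hat f''[\Delta]$ is the minimum of $f''[\Delta']$ over the second-stage rows of $\Delta'$. This gives the bounds on $\hat f''$.

The minimizing $\Delta'$ is the derivative of $(V\mid F)$. Comparison with zero second-stage rows shows that $\|\Delta'\|^2\le(1+\|A\|_{\rm op}^2)\|\Delta\|^2$. The rows of $(z\mid Z)$ are gradients of $\psi$, and $\nabla\psi$ is $1$-Lipschitz. So the whole map has Lipschitz constant at most $1+\|A\|_{\rm op}^2\le\Gamma^2$. □

The gradient at zero of the function $\Delta\mapsto\eta_q(X+E\Delta)$ on $\mathbb T$ is

$$\Psi=\big(E^\top(x-a_x+T^\top z)\ \big|\ \operatorname{tril}(E^\top HE-I)\big),\tag{13}$$

where $\operatorname{tril}$ keeps the lower triangle, including the diagonal. Our *measure of proximity* is $\delta(q,X)=\|\Psi\|$. By symmetry, $\|E^\top HE-I\|\le\sqrt2\,\delta$.

**Lemma 4.2** *The function $\eta_q$ has a unique minimizer, called the center for $q$, which depends smoothly on $q$. At the center,*

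$$V+A^\top z=a,\qquad z-AV-s=b,\qquad GF=\binom{E^{-\top}}{0},\qquad F^\top GF=E^\top HE=I.\tag{14}$$

*Moreover, $\|F\|_{\rm op}\le1$, $\|Z\|_{\rm op}\le1$, $\|E^{-1}\|_{\rm op}\le\Gamma$ and $\langle s,z\rangle\le n+1$.*

*Proof* The function $\eta_q$ is strongly convex and tends to infinity at the boundary of $\mathbb T_+$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. The equations follow from $\Psi=0$, (12) and $s=z-u$. The norm bounds follow from $F^\top F+Z^\top Z\preceq F^\top GF=I$ and $H=E^{-\top}E^{-1}$. Finally, Lemma 2.1(a) gives

$$\langle s,z\rangle\le\sum_iD_i\big(1/m+\|v_i\|^2\big)\le1+\operatorname{tr}(F^\top GF)=n+1.\qquad\square$$

## 5 Fundamental Properties of the Recourse Function

This section establishes the two properties that take the place of self-concordance. The first concerns recentering for fixed data. The second concerns the movement of the center when the data change.

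Put $\beta=1/(4P)$. The *corrector step* is

$$X^+=X-\frac1{4P}E\Psi.\tag{15}$$

Its first column is a damped Newton-type step, since $EE^\top$ approximates $H^{-1}$.

**Lemma 5.1** *Let $\delta(q,X)\le\beta$, and put $\tilde\eta(\Delta)=\eta_q(X+E\Delta)$. For $\Delta\in\mathbb T$ with $\|\Delta\|\le1/(20P)$,*

$$\frac1{2P}I\preceq\nabla^2\tilde\eta(\Delta)\preceq4PI,\qquad\delta(q,X+E\Delta)\le(1+\|\Delta\|)\,\|\nabla\tilde\eta(\Delta)\|.$$

*Proof* Let $\Delta_E$ be the square block of $\Delta$, and put $\hat H_\tau=E^\top H(X+\tau E\Delta)E$ for $\tau\in[0,1]$. Then $\|\hat H_0-I\|\le\frac14$.

Suppose that $\hat H\preceq2I$ on $[0,\tau]$. By Lemma 4.1, the Hessian of $\hat f(X+E\,\cdot)$ is at most $2P$ along this segment, in all matrix directions. By (12), the square block of its gradient is $\hat H_\tau(I+\tau\Delta_E)$. Hence

$$\|\hat H_\tau(I+\tau\Delta_E)-\hat H_0\|\le2P\|\Delta\|\le0.1,\qquad\|\hat H_\tau-I\|\le0.25+0.1+2\|\Delta\|<\tfrac12 .$$

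By continuity, $\frac12I\preceq\hat H_\tau\preceq2I$ on all of $[0,1]$. The term $-\sum_i\ln(1+(\Delta_E)_{ii})$ has Hessian between $0$ and $2I$. The Hessian bounds now follow from Lemma 4.1.

The square block of $X+E\Delta$ is $E(I+\Delta_E)$. The chain rule and $\|I+\Delta_E\|_{\rm op}\le1+\|\Delta\|$ give the last inequality. □

**Theorem 5.1** *Let $X^\circ=(x^\circ\mid E^\circ)$ be the center for $q$, and let $X\in\mathbb T_+$ and $\delta=\delta(q,X)$.*

- *(a) If $\delta\le\beta$, then $X^+\in\mathbb T_+$ and $\delta(q,X^+)\le(1-1/(16P^2))\delta$.*
- *(b) If $\delta\le\beta$, then $(V,F,z,Z)$ is within $2\Gamma^3\delta$ of its value at the center.*
- *(c) If $\|(E^\circ)^{-1}(X-X^\circ)\|\le1/(32P^2)$, then $\delta\le\beta$.*

*Proof* (a) The step $\Delta=-\Psi/(4P)$ has norm at most $1/(16P^2)$. We have $\nabla\tilde\eta(\Delta)=(I-\bar Q/(4P))\Psi$, where $\bar Q$ is the average of $\nabla^2\tilde\eta$ along the step. Lemma 5.1 gives

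$$\delta(q,X^+)\le\Big(1+\frac1{16P^2}\Big)\Big(1-\frac1{8P^2}\Big)\delta\le\Big(1-\frac1{16P^2}\Big)\delta .$$

(b) Since $E^\top HE\succeq\frac14I$, we have $\|E^{-1}\|_{\rm op}\le2\Gamma$. The gradient of $\eta_q$ on $\mathbb T$ therefore has norm at most $2\Gamma\delta$. Strong convexity gives $\|X-X^\circ\|\le2\Gamma\delta$, and Lemma 4.1 applies.

(c) Apply Lemma 5.1 at $X^\circ$ with $\Delta=(E^\circ)^{-1}(X-X^\circ)$. It gives $\delta\le2\cdot4P\|\Delta\|\le\beta$. □

We call $X$ *accurate* for $q$ if $\delta(q,X)\le\Gamma^{-16}$. The error in Theorem 5.1(b) is then at most $\Gamma^{-12}$.

Next, let the data move along $q(\tau)=q^0+\tau\dot q$ for $0\le\tau\le1$, where $\dot q=(\dot a,\dot b)=q^1-q^0$. Dots now denote derivatives along the corresponding path of centers. Define

$$e(\tau)=-\langle\dot s,\dot z\rangle,\qquad\mathcal I=\int_0^1e(\tau)\,d\tau,\qquad\ell^2=-\langle s(1)-s(0),\,z(1)-z(0)\rangle .$$

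Put $\Xi=E^{-1}\dot E$ and $\bar v=\sum_i\varphi_i\dot\omega_iv_i$. Let $e_i$ be the quantity of Lemma 2.1 for row $i$.

**Lemma 5.2** *Along the path of centers,*

$$e\ge\|\dot F\|^2+\sum_ie_i\ge0,\qquad\|\Xi\|^2\le Pe,\qquad\|\bar v\|^2\le Pe,\qquad\|\dot u\|\le\Gamma\|\dot q\|,\qquad\mathcal I\le\ell^2 .$$

*Proof* Differentiate $F+A^\top Z=\binom{E^{-\top}}0$ and take the inner product with $\dot F$. This gives $\|\dot F\|^2+\langle A\dot F,\dot Z\rangle=-\operatorname{tr}\Xi^2$. By (5), $\sum_i\psi_i''=\langle\dot u,\dot z\rangle+\langle A\dot F,\dot Z\rangle$. Therefore

$$e=\langle\dot u,\dot z\rangle-\|\dot z\|^2=\sum_ie_i+\|\dot F\|^2+\operatorname{tr}\Xi^2 .$$

The last term is nonnegative because $\Xi$ is triangular. This proves the first claim.

Lemma 2.1(c) now gives

$$\langle G\dot F,\dot F\rangle=\|\dot F\|^2+\sum_iD_i\|\dot v_i\|^2\le\tfrac32\|\dot F\|^2+12\kappa^2\sum_ie_i\le12\kappa^2e .$$

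Since $H$ is a Schur complement of $G$, we have $\|\Xi\|^2=\langle H\dot E,\dot E\rangle\le\langle G\dot F,\dot F\rangle\le Pe$. By (14), $\sum_iD_iv_iv_i^\top\preceq I$. Using $\varphi_i=D_i\lambda_i$ and Lemma 2.1(c) again, we obtain

$$\|\bar v\|^2\le\sum_iD_i\lambda_i^2\|\dot v_i\|^2\le\kappa^2\langle G\dot F,\dot F\rangle\le Pe .$$

The first two equations in (14) imply

$$\langle\dot q,(\dot V,\dot z)\rangle=\|(\dot V,\dot z)\|^2+e.\tag{16}$$

Hence $\|\dot V\|\le\|\dot q\|$, and so $\|\dot u\|=\|A\dot V+\dot b\|\le\Gamma\|\dot q\|$. Let $w$ be the total change of $(V,z)$ along the path. The same equations give $\langle\dot q,w\rangle=\|w\|^2+\ell^2$. Integrating (16) and using $\int_0^1\|(\dot V,\dot z)\|^2d\tau\ge\|w\|^2$ yields $\mathcal I\le\ell^2$. □

Given a point $X$ and its matrices $F,Z$ for the data $q^0$, the *predictor step* towards $q^1$ is

$$\hat X=\big(x+E(F^\top\dot a-Z^\top\dot b)\ \big|\ E\big).\tag{17}$$

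The next theorem is the main estimate. Its hypothesis allows the center to move very far in the local norm, provided that $\mathcal I$ is small.

**Theorem 5.2** *Let $X$ be accurate for $q^0$. If $\|\dot q\|\le\Gamma^4$ and $\mathcal I\le\mathcal I_0:=2^{-20}P^{-5}$, then $\delta(q^1,\hat X)\le\beta$.*

*Proof* Along the path of centers, put $\pi=F^\top\dot a-Z^\top\dot b$ and $\hat x=E\pi$. By (4) and (14),

$$G\dot V=\dot a-A^\top D\dot b-A^\top(\varphi_i\dot\omega_i)_i .$$

Multiplication by $F^\top$ gives

$$E^{-1}\dot x=\pi-\bar v.\tag{18}$$

The vectors $\dot a=\dot V+A^\top\dot z$ and $\dot b=\dot u-A\dot V$ do not depend on $\tau$. Hence, by (14) and (4),

$$\dot\pi=(\dot F+A^\top\dot Z)^\top\dot V+(A\dot F)^\top\dot z-\dot Z^\top\dot u=-\Xi E^{-1}\dot x+\sum_i\big(\varphi_i\dot\omega_i\dot v_i-\dot u_i\dot D_iv_i\big).$$

Combining this with (18), we find

$$E^{-1}\frac{d\hat x}{d\tau}=\Xi\pi+\dot\pi=\Xi\bar v+\sum_i\big(\varphi_i\dot\omega_i\dot v_i-\dot u_i\dot D_iv_i\big).$$

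By (4) and $\|v_i\|\le\omega_i$, the $i$th summand has norm at most $(1+|\theta_i|)\varphi_i(\dot u_i^2+\|\dot v_i\|^2)$. Lemmas 2.1(d) and 5.2 give

$$\Big\|E^{-1}\frac{d\hat x}{d\tau}\Big\|\le Pe+2\kappa^2Pe+\iota\big(\|A\dot F\|^2+\|\dot u\|^2\big)\le P^2e+\Gamma^{-10}.\tag{19}$$

Both $\int_0^1\|\Xi\|\,d\tau$ and $\int_0^1\|\bar v\|\,d\tau$ are at most $\sqrt{P\mathcal I}$. Since $\dot E=E\Xi$, Gronwall's inequality gives $\|E(1)^{-1}E(\tau)\|_{\rm op}\le2$.

Let $\hat X^\circ$ be the point (17) computed from the exact center for $q^0$. By (18),

$$\hat X^\circ-X(1)=\int_0^1\big(\hat x(0)-\hat x(\tau)+E\bar v\ \big|\ -E\Xi\big)\,d\tau .$$

Together with (19), this yields

$$\|E(1)^{-1}(\hat X^\circ-X(1))\|\le2(P^2\mathcal I+\Gamma^{-10})+4\sqrt{P\mathcal I}\le\frac1{64P^2}.$$

It remains to account for the inexactness of $X$. The quantities $x,E,F,Z$ in (17) are within $\Gamma^{-12}$ of their central values, and the central $E,F,Z$ have operator norm at most one. Thus $\|\hat X-\hat X^\circ\|\le7\Gamma^{-8}$, and

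$$\|E(1)^{-1}(\hat X-\hat X^\circ)\|\le7\Gamma^{-7}\le\frac1{64P^2}.$$

Theorem 5.1(c) completes the proof. □

## 6 The Decomposition Algorithm and Complexity

The following procedure turns an accurate point for $q^0$ into an accurate point for $q^1$.

> **Procedure** Advance$(q^0,q^1,X)$
>
> 1. Compute $\hat X$ by (17). Solve the $K$ subproblems at $(q^1,\hat X)$ and compute $\delta(q^1,\hat X)$.
> 2. If $\delta\le\beta$, repeat the step (15) from $\hat X$, solving the subproblems after each step, until $\delta\le\Gamma^{-16}$. Return the resulting point.
> 3. Otherwise, put $q'=(q^0+q^1)/2$ and return Advance$\big(q',q^1,\text{Advance}(q^0,q',X)\big)$.

**Lemma 6.1** *If $X$ is accurate for $q^0$, the procedure terminates with a point that is accurate for $q^1$. If also $\|q^1-q^0\|\le\Gamma^4$, it takes $O\big((1+P^{5/2}\ell)P^2\ln\Gamma\big)$ iterations.*

*Proof* By Theorem 5.1(a), each call takes $O(P^2\ln\Gamma)$ iterations, apart from its recursive calls. A call at depth $i$ handles a dyadic subinterval of length $2^{-i}$. After reparametrization, its value of $\mathcal I$ is $2^{-i}$ times the integral of $e$ over that subinterval. By Theorem 5.2, all sufficiently deep calls pass the test in Step 2. So the procedure terminates.

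Suppose that $\|q^1-q^0\|\le\Gamma^4$. Then a call can reach Step 3 only if its value of $\mathcal I$ exceeds $\mathcal I_0$. By Lemma 5.2, at most $\min(2^i,2^{-i}\ell^2/\mathcal I_0)$ calls do so at depth $i$. The sum over $i$ is at most $4\ell/\sqrt{\mathcal I_0}$. Hence there are at most $1+8\ell/\sqrt{\mathcal I_0}$ calls. □

An exact starting center is available in closed form. Take $V_0=0$ and $b=0$, so that $u=0$ and $D=\frac12I$. Let $E_0$ be the lower Cholesky factor of $H^{-1}$, and put $Y_0=-(2I+W^\top W)^{-1}W^\top TE_0$. These determine $z_0=s_0=(\omega_i/\sqrt{2\pi})_i$. By (12) and (13), $X_0=(0\mid E_0)$ is the center for $q_0=(A^\top z_0,0)$. Lemma 4.2 gives $\|z_0\|\le N$. Put

$$U_0=(0,0,z_0),\qquad\mathbf r_0=\mathcal CU_0-(0,0,s_0),\qquad\mathcal M(\xi,V,z)=(\xi-B^\top z,\ V,\ z-B\xi).$$

By (10), $\mathcal M$ is self-adjoint and $\frac12I\preceq\mathcal M\preceq\frac32I$. The step parameters are

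$$\gamma=1-\frac1N,\qquad J=\lceil4N\ln\Gamma\rceil,\qquad\alpha_j=\sqrt J\,\gamma^{J-j},\qquad\vartheta_0=0,\qquad\vartheta_j=\gamma\vartheta_{j-1}+\alpha_j .$$

We have $\gamma^J\le\Gamma^{-4}$ and $\vartheta_J=\sqrt J(1-\gamma^{2J})/(1-\gamma^2)$. It follows that

$$10^4\le J\le\Gamma^2,\qquad\alpha_0\le\Gamma^{-3},\qquad\vartheta_j\le N\sqrt J,\qquad\vartheta_J\ge\tfrac12N\sqrt J.\tag{20}$$

> **Algorithm 6.1** Interior-point decomposition for Problem (6)
>
> Set $\tilde U_0=U_0$.
>
> **For** $j=1,\dots,J$ **do**
> 1. Compute $(\Theta^1,\Theta^2,\Theta^3)=\gamma\mathcal M\tilde U_{j-1}-\vartheta_j\mathbf g+\gamma^j\mathbf r_0$.
> 2. Set $\xi_j=\Theta^1$ and $q_j=(\Theta^2,\ \Theta^3+2B\xi_j)$.
> 3. Set $X_j=\text{Advance}(q_{j-1},q_j,X_{j-1})$.
> 4. Set $\tilde U_j=(\xi_j,V,z)$, with $V$ and $z$ evaluated at $(q_j,X_j)$.
>
> **End for**
>
> Return the primal part of $\bar U=\tilde U_J/\vartheta_J$, in the original variables.

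For the analysis, let $V_j,z_j,s_j$ belong to the exact center for $q_j$. Put

$$U_j=(\xi_j,V_j,z_j),\qquad S_j=(0,0,s_j),\qquad\varepsilon_j=\tilde U_j-U_j,$$

so that $\|\varepsilon_j\|\le\Gamma^{-12}$. Also put $w_0=0$ and, for $j\ge1$,

$$w_j=U_j-\gamma\tilde U_{j-1},\qquad\ell_j^2=-\langle s_j-s_{j-1},\,z_j-z_{j-1}\rangle\ge0 .$$

Since $(\mathcal M+\mathcal C)U=(\xi,\,V+A^\top z,\,z-AV-2B\xi)$, the equations (14) give

$$\mathcal Mw_j+\mathcal CU_j+\vartheta_j\mathbf g-S_j=\gamma^j\mathbf r_0,\qquad0\le j\le J.\tag{21}$$

**Lemma 6.2** *Let $\hat U=(\hat\xi,\hat V,\hat z)$ satisfy $\hat z\ge0$ and $\|\hat U\|\le4$, and put $\hat{\mathbf g}=\mathcal C\hat U+\mathbf g$. For $1\le j\le J$,*

$$\tfrac14\|w_j-\alpha_j\hat U\|^2+\gamma\sum_{i=1}^j\ell_i^2+\alpha_j\langle\hat{\mathbf g},U_j-\vartheta_j\hat U\rangle\le\big(2+\tfrac34\|\hat U\|^2\big)J.\tag{22}$$

*Proof* For any sequence, write $\partial U_i=U_i-\gamma U_{i-1}$, and let $\langle\cdot,\cdot\rangle_{\mathcal M}=\langle\mathcal M\cdot,\cdot\rangle$. From (21),

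$$\mathcal M\,\partial w_i+\mathcal C\,\partial U_i+\alpha_i\mathbf g=\partial S_i .$$

Take the inner product with $\partial U_i-\alpha_i\hat U$. As $\mathcal C$ is skew-adjoint, we obtain

$$\langle\partial w_i,\partial U_i\rangle_{\mathcal M}-\alpha_i\langle\partial w_i,\hat U\rangle_{\mathcal M}+\alpha_i\langle\hat{\mathbf g},\partial U_i-\alpha_i\hat U\rangle+\alpha_i\langle\partial s_i,\hat z\rangle=\langle\partial s_i,\partial z_i\rangle.\tag{23}$$

Because $\partial U_i=w_i+\gamma\varepsilon_{i-1}$, the first term equals

$$\tfrac12\|w_i\|_{\mathcal M}^2-\tfrac{\gamma^2}2\|w_{i-1}\|_{\mathcal M}^2+\tfrac12\|\partial w_i\|_{\mathcal M}^2+\gamma\langle\partial w_i,\varepsilon_{i-1}\rangle_{\mathcal M}.$$

It is therefore at least $\frac12\big(\|w_i\|_{\mathcal M}^2-\|w_{i-1}\|_{\mathcal M}^2-\|\varepsilon_{i-1}\|_{\mathcal M}^2\big)$. The other three terms on the left of (23) telescope, since $\gamma\alpha_i=\alpha_{i-1}$ and $\alpha_i=\partial\vartheta_i$.

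On the right, expansion gives

$$\langle\partial s_i,\partial z_i\rangle=-\gamma\ell_i^2+\frac1N\big(\langle s_i,z_i\rangle-\gamma\langle s_{i-1},z_{i-1}\rangle\big).$$

Each $\langle s_i,z_i\rangle$ lies in $[0,N^2]$ by Lemma 4.2. So the sum of the right sides over $i\le j$ is at most $-\gamma\sum_i\ell_i^2+N+J$.

By (10) and (20), the initial terms satisfy $\alpha_0(\langle\hat{\mathbf g},U_0\rangle+\langle s_0,\hat z\rangle)\le5\Gamma N\alpha_0\le1$. The errors $\varepsilon_i$ also contribute at most $1$. Summing (23) and dropping $\alpha_j\langle s_j,\hat z\rangle\ge0$, we get

$$\tfrac12\|w_j\|_{\mathcal M}^2-\alpha_j\langle w_j,\hat U\rangle_{\mathcal M}+\gamma\sum_{i\le j}\ell_i^2+\alpha_j\langle\hat{\mathbf g},U_j-\vartheta_j\hat U\rangle\le N+J+2\le2J .$$

Adding $\frac12\alpha_j^2\|\hat U\|_{\mathcal M}^2\le\frac34J\|\hat U\|^2$ to both sides proves (22). □

We can now state the main result.

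**Theorem 6.1** *Suppose that Assumption 3.1 holds. Let $r\ge0$ be an integer and put $L=\ln(2+m_1+r+\mu^0/\epsilon)$. Then Algorithm 6.1 returns an $\epsilon$-solution $(\bar x,\bar y)$ of (6), with $\|\bar x-x_*\|\le15R$, after at most*

$$O\Big(\Big(\sqrt{m_1+r}+\frac{\sigma_{r+1}R\Lambda}{\epsilon}\Big)L^{11}\Big)$$

*iterations. The implied constant is absolute.*

*Proof* *Bounds on the iterates.* Put $\Omega=\max_{1\le j\le J}\|w_j-\alpha_jU_*\|$. We have

$$U_j-\vartheta_jU_*=\gamma(U_{j-1}-\vartheta_{j-1}U_*)+(w_j-\alpha_jU_*)+\gamma\varepsilon_{j-1}.$$

Since $\|U_0\|\le N$, induction gives $\|U_j-\vartheta_jU_*\|\le N(\Omega+1)$.

Take $\hat U=U_*$ in (22). By (10), and because $\langle s_*,z_j-\vartheta_jz_*\rangle\ge0$, the third term is at least $-\sqrt J(\Omega+1)$. Thus

$$\tfrac14\|w_j-\alpha_jU_*\|^2+\gamma\sum_{i\le j}\ell_i^2\le5J+\sqrt J(\Omega+1).$$

Maximizing over $j$ and using $\sqrt J\ge100$ gives $\Omega+1\le7\sqrt J$. Consequently,

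$$\|U_j-\vartheta_jU_*\|\le7N\sqrt J,\qquad\sum_{j=1}^J\ell_j^2\le13J,\qquad\sum_{j=1}^J\ell_j\le4J.\tag{24}$$

*Number of iterations.* By (20) and (24), $\|\tilde U_j\|\le10\Gamma^2$. Also $\|\mathbf r_0\|\le\Gamma^2$. So the vector in Step 1 of the algorithm has norm at most $2\Gamma^3$, and $\|q_j\|\le4\Gamma^3$ for all $j\ge0$. In particular, $\|q_j-q_{j-1}\|\le\Gamma^4$. Lemma 6.1 and (24) bound the total number of iterations by

$$O\Big(P^2\ln\Gamma\sum_{j=1}^J(1+P^{5/2}\ell_j)\Big)=O(JP^{9/2}\ln\Gamma)=O(N\ln^{11}\Gamma).$$

Since $\sigma_{r+1}R\Lambda\le\mu^0$, we have $\ln\Gamma=O(L)$. The stated bound follows from (8).

*Accuracy.* By (20) and (24), $\|\bar U-U_*\|\le15$. This gives $\|\bar x-x_*\|\le15R$ in the original variables.

Write $\bar U=(\bar\xi,\bar V,\bar z)$, and let $\mathcal L(\xi,V;z)=\langle g',\xi\rangle+\langle g,V\rangle+\langle z,B\xi+AV-h\rangle$. Take $\hat U=(\xi_*,V_*,\hat z)$, where $\hat z\ge0$ and the first- and second-stage parts of $\hat z$ each have norm at most $2$. Then $\|\hat U\|^2\le10$. By (22) with $j=J$ and by (20),

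$$\mathcal L(\bar\xi,\bar V;\hat z)-\mathcal L(\xi_*,V_*;\bar z)=\langle\hat{\mathbf g},\bar U-\hat U\rangle\le\frac{9.5J}{\alpha_J\vartheta_J}+5\Gamma\|\varepsilon_J\|\le\frac{20}N=\frac\epsilon\rho .$$

Since $\bar z\ge0$, we have $\rho\mathcal L(\xi_*,V_*;\bar z)\le\eta_*$. The maximum of $\rho\mathcal L(\bar\xi,\bar V;\hat z)$ over these $\hat z$ is $\operatorname{obj}+2\operatorname{viol}$ at the output. Hence $\operatorname{obj}+2\operatorname{viol}\le\eta_*+\epsilon$.

On the other hand, (10) gives

$$\operatorname{obj}+\operatorname{viol}\ge\rho\mathcal L(\bar\xi,\bar V;z_*)\ge\eta_*-15\rho/N=\eta_*-\tfrac34\epsilon .$$

Subtraction yields $\operatorname{viol}\le2\epsilon$. □

In the rest of this section, $\tilde O$ hides the factor $L^{11}$.

**Corollary 6.1** *Under Assumption 3.1, an $\epsilon$-solution can be found within each of the following numbers of iterations:*

- *(a) $\tilde O\big(\sqrt{m_1+\operatorname{rank}\mathcal T}\big)$, where $\operatorname{rank}\mathcal T\le Km_2$;*
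- *(b) $\tilde O\big(\sqrt{m_1}+(\bar\sigma R\Lambda/\epsilon)^{1/2}\big)$;*
- *(c) $\tilde O\big(\sqrt{m_1}+(CR\Lambda/\epsilon)^{1/(2\nu+1)}\big)$, if $\nu>0$ and $\sigma_i\le Ci^{-\nu}$ for all $i$.*

*Proof* For (a), take $r=\operatorname{rank}\mathcal T$. For (c), take $r=\lfloor(CR\Lambda/\epsilon)^{2/(2\nu+1)}\rfloor$. Part (b) is the case $\nu=\frac12$ of (c), because $\sigma_i\le\bar\sigma/\sqrt i$. □

The algorithms in [1] start from a strictly feasible point and return one. Given such a point, we can return one as well.

**Corollary 6.2** *Let Assumption 3.1 hold at an optimal solution. Let $(x^0,y^0)$ be a known feasible point with objective value at most $\eta_*+\Delta^0$, where $\Delta^0\ge\epsilon$. Suppose that its first-stage slacks are at least $s^0>0$, and choose $\Lambda'\ge3\Delta^0/s^0$. Put*

$$(x',y')=(1-\epsilon/\Delta^0)(\bar x,\bar y)+(\epsilon/\Delta^0)(x^0,y^0).$$

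- *(a) Suppose that every $z\ge0$ with $d^{(k)}+\mathcal W^{(k)\dagger}z=0$ satisfies $\|z\|\le\Lambda_k$, where $\sum_kp_k\Lambda_k^2\le\Lambda^2$. Then $\mathcal Ax'<h^{(0)}$ and $\eta(x')\le\eta_*+2\epsilon$.*
- *(b) Suppose instead that the second-stage slacks of $(x^0,y^0)$ are also at least $s^0$, and choose $\Lambda\ge3\Delta^0/(s^0\min_k\sqrt{p_k})$. Then $(x',y')$ is strictly feasible and $\operatorname{obj}(x',y')\le\eta_*+2\epsilon$.*

*Proof* At the output, each first-stage row is violated by at most $2\epsilon/\Lambda'<\epsilon s^0/\Delta^0$. Hence $\mathcal Ax'<h^{(0)}$. In case (b), a row of scenario $k$ is violated by at most $2\epsilon/(\Lambda\sqrt{p_k})$, and the same argument applies. The objective bound follows by linearity.

In case (a), duality bounds the optimal cost of scenario $k$ at $\bar x$ by

$$\langle d^{(k)},\bar y^{(k)}\rangle+\Lambda_k\|(\mathcal T^{(k)}\bar x+\mathcal W^{(k)}\bar y^{(k)}-h^{(k)})_+\|.$$

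The Cauchy–Schwarz inequality then gives

$$\eta(\bar x)\le\operatorname{obj}(\bar x,\bar y)+\operatorname{viol}(\bar x,\bar y)\le\eta_*+\epsilon.\tag{25}$$

Convexity of $\eta$ finishes the proof. □

In case (a), feasibility costs only logarithmic factors. In case (b), $K$ re-enters through $\Lambda$. For equal probabilities it then contributes a logarithm to Corollary 6.1(a), and a factor $K^{1/(4\nu+2)}$ to Corollary 6.1(c).

Our last result covers distributions with infinite support. Its proof uses Maurer's vector contraction inequality [24], in the following form. If $f_1,\dots,f_K:\mathbb R^{m_2}\to\mathbb R$ are $\Lambda$-Lipschitz, $\mathcal X\subset\mathcal G$ is bounded and separable, and $\zeta_k,\zeta_{kj}$ are independent uniform signs, then

$$\mathbb E\sup_{x\in\mathcal X}\sum_k\zeta_kf_k(\mathcal T^{(k)}x)\le\sqrt2\,\Lambda\,\mathbb E\sup_{x\in\mathcal X}\sum_{k,j}\zeta_{kj}\langle t_j^{(k)},x\rangle.\tag{26}$$

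**Corollary 6.3** *Let $\mathcal H$ be separable and let the second-stage data have an arbitrary bounded distribution, with $\bar\sigma^2=\mathbb E\sum_j\|t_j\|^2>0$. Suppose that Assumption 3.1 holds with expectations in place of sums and with zero residual in (7). Suppose also that the second-stage dual feasible sets lie almost surely in the ball of radius $\Lambda$.*

*Draw $K$ independent scenarios and put $\epsilon=200\,\bar\sigma R\Lambda/\sqrt K$. Apply Corollary 6.1(b) to the sampled problem, with $10R'$ in place of $R'$. With probability at least $0.9$, the algorithm takes $\tilde O(\sqrt{m_1}+K^{1/4})$ iterations, and its output satisfies*

$$\eta(\bar x)\le\eta_*+6\epsilon,\qquad\|(\mathcal A\bar x-h^{(0)})_+\|\le2\epsilon/\Lambda',$$

*where $\eta$ and $\eta_*$ refer to the true distribution.*

*Proof* Restrict the given primal-dual solution to the sample. The residual in (7) is then an average of independent vectors with mean zero, and its second moment is at most $\bar\sigma^2\Lambda^2/K$. By Markov's inequality, each of the following fails with probability at most $0.01$:

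- the residual is at most $\epsilon/(20R)$;
- the sample norm of $y_*$ is at most $10R'$;
- the sample value of $\bar\sigma$ is at most $10\bar\sigma$.

When all three hold, Corollary 6.1(b) gives the iteration count and the bound on the violation. Moreover, (25) gives $\eta_K(\bar x)\le\eta_K(x_*)+\epsilon$ for the sample objective $\eta_K$.

Each scenario cost is a $\Lambda$-Lipschitz function of $\mathcal T^{(k)}x$. Symmetrization and (26) therefore give

$$\mathbb E\sup_{\|x-x_*\|\le15R}\big[(\eta-\eta_K)(x)-(\eta-\eta_K)(x_*)\big]\le\frac{30\sqrt2\,\bar\sigma R\Lambda}{\sqrt K}\le\frac\epsilon4 .$$

The supremum is nonnegative, so it exceeds $5\epsilon$ with probability at most $0.05$. Since $\|\bar x-x_*\|\le15R$, the claim follows. □

On the same sampled problem, (1) gives order $K^{1/2}$ iterations, and so does a first-order bound at this accuracy. Table 1 summarizes the comparison.

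**Table 1** Iteration bounds without logarithmic factors, for fixed $m_1$, $m_2$ and norm bounds. The last three rows use Assumption 3.1 and the notion of $\epsilon$-solution in Section 3.1.

| Method | Condition | Iterations |
|---|---|---|
| Short-step decomposition [1, 5] | centered starting point | $K^{1/2}$ |
| Long-step decomposition [1, 5] | centered starting point | $K$ |
| First-order methods [11, 12] | bounded data | $\epsilon^{-1}$ |
| Algorithm 6.1 | none further | $\min_r\{\sqrt{1+r}+\sigma_{r+1}/\epsilon\}$ |
| Algorithm 6.1 | $\bar\sigma=O(1)$ | $\min\{K^{1/2},\epsilon^{-1/2}\}$ |
| Algorithm 6.1 | $\sigma_i=O(i^{-\nu})$ | $\min\{K^{1/2},\epsilon^{-1/(2\nu+1)}\}$ |

## 7 Concluding Remarks

We have bounded the number of decomposition iterations for stochastic linear programming in a Hilbert space in terms of the singular values of the technology operator. For given norm bounds, the estimate does not involve the space, the number of scenarios or the size of the second stage. Interior-point steps handle the leading $r$ directions, explicit steps handle the rest, and the two costs add.

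The result concerns iteration counts in exact arithmetic. Its constants and its power of the logarithm are large, and we make no claim of practical efficiency. When the spectrum is flat and $\epsilon$ is very small, (1) remains the better estimate by logarithmic factors. We have not proved a matching lower bound. Reducing the power of $L$ and extending the analysis to conic recourse are natural next steps.
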